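# A Cube-Root Law for Mean-Anchored Federated Splitting: Sharp Rates and Stability Beyond Quadratics

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-anchored federated methods correct each local problem using gradients at the average client state. With $\delta$-similar clients and a $\mu$-strongly convex, $L$-smooth average, the unrelaxed method has a convergence rate independent of $L$. We determine what happens under a relaxation $\gamma\in(0,2)$, both for the persistent-state method FES-MA and for DANE with a general gradient scale. For ill-conditioned problems, the worst-case complexity at the best constant stepsize is
$$\Theta\Big(\frac{\delta+(|1-\gamma|^2L\delta^2)^{1/3}}{\mu}\,\log\frac1\varepsilon\Big).$$
Thus $\gamma=1$ is the only value for which similarity replaces smoothness, although on quadratics it does so for every $\gamma$. Beyond the cube-root stepsize scale, over-relaxation can cycle and under-relaxation slows down. For over-relaxation we also find the asymptotically exact stability threshold, including its constant. The cause is the difference between the gradient at the average and the average gradient. Changing one server vector removes the dependence on $L$ from the rate, without additional communication.

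## 1 Introduction

Local computation can save communication when client objectives have similar curvature. DANE exploits this by solving gradient-corrected local problems and averaging their solutions (Shamir et al., 2014). Its original analysis includes a tunable gradient scale, but obtains a benefit from similarity only for quadratics. Jiang et al. (2024a) prove an $O((\delta/\mu)\log(1/\varepsilon))$ bound for general strongly convex clients at gradient scale one.

Anonymous authors (2026) embed DANE in a product-space splitting scheme. Their mean-anchored variant, FES-MA, has a relaxation $\gamma$ that scales the global gradient by $\gamma$ and retains client disagreement with weight $1-\gamma$. Its error bound requires $\beta L<1$, where $\beta$ is the proximal stepsize. A one-step quadratic calculation identifies a favorable neighborhood of $\gamma=1$. We ask whether the benefit of similarity survives in that neighborhood, for nonlinear losses and over a whole trajectory.

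Accelerated methods attain the optimal dependence $\sqrt{\delta/\mu}$ (Arjevani & Shamir, 2015; Kovalev et al., 2022). Our question concerns a specified method, as does the sharp analysis of SCAFFOLD by Tovmasyan et al. (2026). That averaging commutes with the gradient of a quadratic is familiar from local SGD (Woodworth et al., 2020). We quantify the cost of losing this property under mean anchoring. Our lower bounds follow the approach of constructing trajectories by interpolation (Taylor et al., 2017; Goujaud et al., 2023), applied here to the average and the heterogeneity together.

Table 1: Selected guarantees under full participation. Complexities omit $\log(1/\varepsilon)$; assumptions differ by row.

| Method | Relaxation | Setting | Selected guarantee |
|---|---|---|---|
| DANE (Shamir et al., 2014) | Tunable | Smooth, strongly convex | Linear rate depending on $L/\mu$ |
| DANE (Jiang et al., 2024a) | $\gamma=1$ | Similar, strongly convex clients | $O(\delta/\mu)$ |
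| FES-MA (Anonymous authors, 2026) | Tunable | Smooth clients | Error bound for $\beta L<1$ |
| Ours, both methods | $0<\gamma<2$ | Section 2.1 | **Matching cube-root bounds** (Thm. 2.2) |
| Ours, both methods | $1<\gamma<2$ | Same, $L\to\infty$ | **Exact stability constant** (Thm. 2.3) |
| Ours, modified correction | $0<\gamma<2$ | Same, no bound on $L$ | $O(1+\delta/\mu)$ (Prop. 3.2) |

**Contributions.** We prove linear convergence for stepsizes of order $(\delta+(|1-\gamma|^2L\delta^2)^{1/3})^{-1}$ and show that no constant stepsize gives a better order of rate. For $\gamma>1$, periodic orbits show that the constant in our stability condition is asymptotically optimal. By separating the two roles of $\gamma$, we find that retained history affects only constants, while the gradient scale produces the cube root. A modified correction then restores a smoothness-free rate.

All results concern full participation, exact local solves, and unit proximal scale. This is the setting of the quadratic comparison in Anonymous authors (2026, Section 4).

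## 2 A Two-Parameter Mean-Anchored Scheme

### 2.1 Problem and algorithm

We minimize $\Phi=N^{-1}\sum_i f_i$, where each $f_i:\mathbb R^d\to\mathbb R$ is differentiable. For $0<\mu\le L$ and $\delta>0$, the class $\mathcal F(\mu,L,\delta)$ consists of all instances, with any $N$ and $d$, such that

- $\Phi$ is $\mu$-strongly convex and $\nabla\Phi$ is $L$-Lipschitz;
- $\nabla f_i-\nabla\Phi$ is $\delta$-Lipschitz for every $i$.

Let $w^\star$ be the minimizer. For client states $x_i^k$, write
$$w^k=\frac1N\sum_i x_i^k,\qquad q_i^k=x_i^k-w^k,\qquad D_k=\Phi(w^k)-\Phi(w^\star).$$
Given $\beta>0$, $\gamma\in(0,2)$, and a history weight $\nu\in(-1,1)$, consider
$$x_i^{k+1}=\operatorname{prox}_{\beta f_i}\big(w^k+\beta\nabla f_i(w^k)-\gamma\beta\nabla\Phi(w^k)+\nu q_i^k\big).\tag{2.1}$$
FES-MA is the case $\nu=1-\gamma$. DANE with gradient scale $\gamma$ and penalty $1/\beta$ is the case $\nu=0$.

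Call $\beta$ *admissible* if $\beta(\delta-\mu)<1$. This is exactly the condition under which all local subproblems in the class are strongly convex. Throughout, set
$$\lambda=1-\gamma,\qquad a=1-|\nu|,\qquad \Lambda=(\lambda^2L\delta^2)^{1/3}.$$

### 2.2 Linear convergence

**Theorem 2.1 (Convergence).** *Let $\sigma\in(0,1]$. Take $M=1$ if $\gamma>1$, and any $M\ge1$ if $\gamma\le1$. Suppose*
$$\beta\delta\le\frac{a\sigma}{16},\qquad \lambda^2\Big(1+\frac{\beta^3L\delta^2}{4aM}\Big)\le1-\sigma.\tag{2.2}$$
*On every instance of $\mathcal F(\mu,L,\delta)$ and from every initial state, all client states converge linearly to $w^\star$. From a consensus state,*
$$D_k\le\Big(1-\frac{a\sigma}{16}\,\frac{\beta\mu}{M+\beta\mu}\Big)^k\Big(D_0+\frac\beta2\|\nabla\Phi(w^0)\|^2\Big).\tag{2.3}$$

Appendix A gives the proof. For $\gamma\le1$, the freedom in $M$ gives convergence on a stepsize range independent of $L$, but the rate deteriorates as $M$ grows.

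### 2.3 Worst-case rate and exact stability threshold

Define the best-tuned worst-case error
$$\mathcal R_k=\inf_{\beta\text{ admissible}}\ \sup\frac{D_k}{D_0},$$
where the supremum is over $\mathcal F(\mu,L,\delta)$ and all nonoptimal consensus initial states.

**Theorem 2.2 (Cube-root law).** *Let $\kappa=(\delta+\Lambda)/\mu\ge200$ and $c=a^2\gamma^2(2-\gamma)^2/2048$. For every $k\ge0$,*
$$e^{-330k/\kappa}\ \le\ \mathcal R_k\ \le\ (1+L/\mu)\,e^{-ck/\kappa}.\tag{2.4}$$
*The lower bound uses two clients.*

Relative accuracy $\varepsilon\le\mu/(2L)$ therefore takes $\Theta(\kappa\log(1/\varepsilon))$ iterations. The constants are uniform on compact sets of $(\gamma,\nu)$, so the law also describes the transition at $\gamma=1$. The order $\delta/\mu$ persists exactly when $|1-\gamma|=O(\sqrt{\delta/L})$.

**Theorem 2.3 (Exact threshold).** *Fix $\gamma\in(1,2)$, $\nu\in(-1,0]$, $\mu,\delta>0$, and $\varepsilon\in(0,1)$. Set*
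$$\beta_\star=\Big(\frac{4(1-|\nu|)\,\gamma(2-\gamma)}{(\gamma-1)^2L\delta^2}\Big)^{1/3}.\tag{2.5}$$
*For all sufficiently large $L$:*

1. *If $\beta\le(1-\varepsilon)\beta_\star$, then (2.1) converges linearly on every instance and from every state.*
2. *If $\beta\ge(1+\varepsilon)\beta_\star$ is admissible, then some two-client instance and initial state produce a nonconstant periodic sequence $(w^k)$.*

This covers both DANE and FES-MA. The history retained by FES-MA multiplies DANE's threshold by $(2-\gamma)^{1/3}$. Appendices B and C prove the two theorems.

**Scope of the lower bounds.** Individual clients in $\mathcal F(\mu,L,\delta)$ need not be convex. However, both theorems allow $\delta\le\mu/2$ with $L$ large, and then every client is strongly convex. The hard instance may depend on $\beta$, and for $\gamma<1$ its dimension grows with the horizon. Adaptive stepsizes are not covered.

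## 3 Disagreement and the Averaged Gradient

### 3.1 Cycles and slow orbits

Let $\bar g=N^{-1}\sum_i\nabla\Phi(x_i)$. Cocoercivity and Jensen's inequality give
$$\|\nabla\Phi(w)-\bar g\|^2\le LJ,\qquad J=\frac1N\sum_i\langle\nabla\Phi(x_i)-\nabla\Phi(w),q_i\rangle.\tag{3.1}$$
This inequality explains the exponent. A mean step of length $s$ perturbs the local equations by about $\beta\delta s$, which permits $J$ of order $\beta\delta^2s^2$. The next update contains the term $\lambda\beta\nabla\Phi(w)$. It can therefore be displaced by about $|\lambda|\beta^{3/2}L^{1/2}\delta s$, which exceeds $s$ once $\beta\Lambda$ is large. The next result realizes this effect on both sides of $\gamma=1$.

**Proposition 3.1 (Two failure modes).** *Let $\beta$ be admissible, $\tau=\beta/(1+\beta\mu)$, and $\chi=|\lambda|\,\tau\delta\sqrt{\tau(L-\mu)}$. The following occur with two clients and a consensus initial state.*

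1. *If $\gamma>1$ and $\chi\ge36$, there is an instance in $\mathbb R^2$ with $w^\star=0$, $w^k=((-1)^k,0)$, and $D_k=D_0$ for all $k$.*
2. *If $\gamma<1$ and $\chi\ge162$, then for every $n$ there is an instance with $D_k\ge\exp(-12000\,\tau\mu k/\chi^2)D_0>0$ for all $k\le n$.*

**Relation to the quadratic mechanism.** The perturbation studied by Anonymous authors (2026) compares two states with the same mean. It vanishes identically when $\nu=0$, whereas Proposition 3.1 holds for every $\nu$. The present effect arises when the local outputs are averaged, so that comparison does not detect it.

### 3.2 Removing the smoothness dependence

Keep the drift correction at the mean, but relax with the average of the clients' own gradients:
$$x_i^{k+1}=\operatorname{prox}_{\beta f_i}\big(w^k+\beta\nabla f_i(w^k)-\beta\nabla\Phi(w^k)+\lambda\beta\hat h^k+\nu q_i^k\big),\qquad \hat h^k=\frac1N\sum_j\nabla f_j(x_j^k).\tag{3.2}$$
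Gradients at local outputs also enter the stabilized method of Jiang et al. (2024b). Here they need no extra communication, because averaging the local optimality conditions gives $\hat h^{k+1}=\lambda\hat h^k+(w^k-w^{k+1})/\beta$. At a consensus state, (3.2) and (2.1) coincide.

**Proposition 3.2 (Smoothness-free rates).** *Let $\sigma=\gamma(2-\gamma)$ and $\beta\delta\le a\sigma/16$. The conclusions of Theorem 2.1 hold with $M=1$ and no condition on $L$, both for (3.2) and for (2.1) when $\Phi$ is quadratic.*

## 4 Conclusion

Relaxing a mean-anchored gradient adds $(|1-\gamma|^2L\delta^2)^{1/3}/\mu$ to the effective condition number. This term is necessary for both FES-MA and DANE, vanishes on quadratics, and is removed by the correction (3.2). For over-relaxation, it corresponds to a stability threshold with an explicit constant. The analogous laws under client sampling and inexact local solves remain open.

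## References

Anonymous authors. A decentralized lens on centralized federated learning: Unifying FL via inexact Douglas–Rachford splitting, 2026. ICLR 2027 submission.

Yossi Arjevani and Ohad Shamir. Communication complexity of distributed convex learning and optimization. In *NeurIPS*, 2015.

Daniel Azagra and Carlos Mudarra. An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. *Journal of Mathematical Analysis and Applications*, 446, 2017.

Baptiste Goujaud, Aymeric Dieuleveut, and Adrien Taylor. Counter-examples in first-order optimization: A constructive approach. *IEEE Control Systems Letters*, 7, 2023.

Xiaowen Jiang, Anton Rodomanov, and Sebastian U. Stich. Federated optimization with doubly regularized drift correction, 2024a. arXiv:2404.08447.

Xiaowen Jiang, Anton Rodomanov, and Sebastian U. Stich. Stabilized proximal-point methods for federated optimization, 2024b. arXiv:2407.07084.

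Dmitry Kovalev, Aleksandr Beznosikov, Ekaterina Borodich, Alexander Gasnikov, and Gesualdo Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. In *NeurIPS*, 2022.

Erwan Le Gruyer. Minimal Lipschitz extensions to differentiable functions defined on a Hilbert space. *Geometric and Functional Analysis*, 19, 2009.

Ohad Shamir, Nati Srebro, and Tong Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In *ICML*, 2014.

Adrien Taylor, Julien Hendrickx, and François Glineur. Smooth strongly convex interpolation and exact worst-case performance of first-order methods. *Mathematical Programming*, 161, 2017.

Zhirayr Tovmasyan, Slavomír Hanzely, Egor Shulgin, Peter Richtárik, and Sebastian U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates, 2026. arXiv:2610.35663.

John C. Wells. Differentiable functions on Banach spaces with Lipschitz derivatives. *Journal of Differential Geometry*, 8, 1973.

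Blake Woodworth et al. Is local SGD better than minibatch SGD? In *ICML*, 2020.

## Proof Guide

| Main-paper result | Proof location |
|---|---|
| Theorem 2.1, Proposition 3.2 | Appendix A |
| Proposition 3.1, Theorem 2.2 | Appendix B |
| Theorem 2.3 | Appendix C |

## A Convergence Estimates

### A.1 Notation and one-step inequalities

Replace each $f_i$ by $\beta f_i$. The stepsize becomes one, and the constants become $m=\beta\mu$, $\ell=\beta L$, and $\eta=\beta\delta$. Drop the iteration index and mark the next iterate by $+$. Norms and inner products of client-indexed families are averaged over clients.

Write $h=\nabla\Phi(w)$, $g_i=\nabla\Phi(x_i)$, $\Delta=w^+-w$, and $r_i=\nabla f_i-\nabla\Phi$. Then $J=\langle g,q\rangle\ge0$. Local optimality reads
$$x_i^++g_i^+=w+\lambda h+\nu q_i+u_i,\qquad u_i=r_i(w)-r_i(x_i^+),\tag{A.1}$$
with $\|u\|\le\eta(\|\Delta\|+\|q^+\|)$. Since $\sum_i r_i\equiv0$, the mean $\bar u$ is also the mean of $r_i(w^+)-r_i(x_i^+)$. Hence
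$$\Delta+\bar g^+=\lambda h+\bar u,\qquad\|\bar u\|\le\eta\|q^+\|.\tag{A.2}$$

**Mean descent.** Convexity gives
$$\Phi(w^+)\le\frac1N\sum_i\Phi(x_i^+)\le\Phi(w)+\langle\bar g^+,\Delta\rangle+J^+.\tag{A.3}$$
Squaring the identity in (A.2) therefore yields
$$2(D^+-D)+\|\Delta\|^2+\|\bar g^+\|^2\le\|\lambda h+\bar u\|^2+2J^+.\tag{A.4}$$
If $\gamma\le1$, also pair that identity with $\Delta$. Using (A.3), $\lambda\langle h,\Delta\rangle\le\lambda(D^+-D)$, and Young's inequality, we get
$$2\gamma(D^+-D)+\|\Delta\|^2\le2J^++\eta^2\|q^+\|^2.\tag{A.5}$$

**Disagreement.** Pairing (A.1) with $q^+$ gives
$$\|q^+\|^2+J^+\le\tfrac{|\nu|}2\big(\|q\|^2+\|q^+\|^2\big)+\eta\|\Delta\|\|q^+\|+\eta\|q^+\|^2.$$
Set $B=(4-\sigma)a/\eta^2$. The bound $\eta\le a\sigma/16$ implies $a\sigma B\ge768$. Multiply the last display by $B$ and use
$$B\eta\|\Delta\|\|q^+\|\le\|\Delta\|^2+Ba(1-\sigma/4)\|q^+\|^2.$$
The result is
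$$BJ^++B\Big(\frac{|\nu|}2+\frac{3a\sigma}{16}\Big)\|q^+\|^2\le\|\Delta\|^2+\frac{|\nu|B}2\|q\|^2.\tag{A.6}$$

**The anchored gradient.** By (3.1), $\|\lambda h+\bar u\|\le|\lambda|\|\bar g\|+|\lambda|\sqrt{\ell J}+\eta\|q^+\|$. Cauchy–Schwarz bounds its square by
$$\Big(\lambda^2+\frac{\lambda^2\ell}{MB}+\eta^2\Big)\big(\|\bar g\|^2+MBJ+\|q^+\|^2\big).$$
By (2.2), the first factor is at most $(1-\sigma)/(1-\sigma/4)+\eta^2\le1-\sigma/2$. In particular,
$$\|\lambda h+\bar u\|^2\le(1-\sigma/2)\big(\|\bar g\|^2+MBJ\big)+\|q\|^2+\|q^+\|^2.\tag{A.7}$$
This is the only step that uses $L$.

### A.2 Proof of Theorem 2.1

Let $M_\gamma=1+\gamma(M-1)\in[1,M]$ and define
$$V=2M_\gamma D+\|\bar g\|^2+\Big(1-\frac\sigma4\Big)MBJ+\Big(\frac{|\nu|}2+\frac{a\sigma}8\Big)MB\|q\|^2.$$
Add (A.4), $M-1$ times (A.5), and $M$ times (A.6). The terms in $\|\Delta\|^2$ cancel. Apply (A.7), together with $2\le\sigma B/4$ and $1\le a\sigma B/16$, to obtain
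$$V^+\le V-\frac\sigma2\|\bar g\|^2-\frac\sigma4MBJ-\frac{a\sigma}{16}MB\|q\|^2.\tag{A.8}$$
Strong convexity at each $x_i$ gives
$$D\le\frac1N\sum_i\Phi(x_i)-\Phi(w^\star)\le J+\langle\bar g,w-w^\star\rangle-\frac m2\|w-w^\star\|^2\le J+\frac{\|\bar g\|^2}{2m}.$$
Thus $V\le(1+M/m)\|\bar g\|^2+MBJ+MB\|q\|^2$, and (A.8) implies
$$V^+\le\Big(1-\frac{a\sigma}{16}\,\frac m{M+m}\Big)V.$$
Since $V$ controls $D$ and $\|q\|^2$, all client states converge linearly. At consensus, $V=2M_\gamma D+\|h\|^2$. Dividing by $2M_\gamma$ and undoing the scaling proves (2.3). □

### A.3 Proof of Proposition 3.2

For quadratic $\Phi$ we have $h=\bar g$. For (3.2), equations (A.1)–(A.4) and (A.6) hold with $\hat h$ in place of $h$, and
$$\|\hat h-\bar g\|=\Big\|\frac1N\sum_i\big(r_i(x_i)-r_i(w)\big)\Big\|\le\eta\|q\|.$$
In either case, the left side of (A.7) is at most $(\lambda^2+2\eta^2)(\|\bar g\|^2+\|q\|^2+\|q^+\|^2)$. Since $\lambda^2=1-\sigma$, inequality (A.7) follows. Appendix A.2 now applies with $M=1$, for which (A.5) is not needed. □

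## B Prescribed Trajectories and Lower Bounds

### B.1 Extension theorems and the two-client model

Let values $F$ and vectors $G$ be prescribed on an arbitrary subset of a Euclidean space. We use two published extension results.

**Convex extension** (Taylor et al., 2017, for finite sets; Azagra & Mudarra, 2017). Suppose all pairs satisfy
$$F(x)\ge F(x')+\langle G(x'),x-x'\rangle+\frac{\|G(x)-G(x')\|^2}{2\ell}.\tag{B.1}$$
Then some convex function with $\ell$-Lipschitz gradient has these values and gradients.

**Smooth extension** (Wells, 1973; Le Gruyer, 2009). Suppose all pairs satisfy
$$\Big|F(x)-F(x')-\tfrac12\langle G(x)+G(x'),x-x'\rangle\Big|\le\frac\eta4\|x-x'\|^2-\frac{\|G(x)-G(x')\|^2}{4\eta}.\tag{B.2}$$
Then some function with $\eta$-Lipschitz gradient has these values and gradients.

In Appendices B and C we normalize by $\tau=\beta/(1+\beta\mu)$ and redefine
$$m=\tau\mu<1,\quad\eta=\tau\delta,\quad\ell=\tau(L-\mu),\quad\theta=1-\gamma m,\quad\nu'=(1-m)\nu.$$
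Admissibility means $\eta<1$. Also $\chi=|\lambda|\eta\sqrt\ell$, so $|\lambda|\ell\ge\chi^2$.

Let $\Psi$ be convex with $\ell$-Lipschitz gradient, and let $H$ have $\eta$-Lipschitz gradient. Then
$$\Phi=\tfrac\mu2\|\cdot\|^2+\Psi/\tau,\qquad f_\pm=\Phi\pm H/\tau$$
is an instance of $\mathcal F(\mu,L,\delta)$. Dividing the optimality condition of (2.1) by $1+\beta\mu$ gives
$$x_\pm^++\nabla\Psi(x_\pm^+)\pm\nabla H(x_\pm^+)=\theta w+\lambda\nabla\Psi(w)\pm\nabla H(w)+\nu'(x_\pm-w).\tag{B.3}$$
The left side is strongly monotone in $x_\pm^+$, so any solution is the actual next state.

We write points as $(z,y)$, with $y$ scalar. At points whose first component is $z_k$, we will prescribe $H=r_ky$ and $\nabla H=(0,r_k)$ for scalars $r_k$. For two such points $(z_j,y)$ and $(z_k,y')$, the left side of (B.2) equals
$$\tfrac12|r_j-r_k|\,|y+y'|.\tag{B.4}$$

### B.2 A realization lemma

**Lemma B.1.** *Let $\lambda\ne0$, $\ell\ge2$, $\rho\in[3/4,1]$, and $b>0$. Given a sequence $(z_k)$ in a Euclidean space, set $\xi_k=(z_{k+1}-\theta z_k)/\lambda$. Suppose the following hold for all $j,k\le n$, where $n=\infty$ is allowed.*

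- *(a) $\langle\xi_k,z_k-z_j\rangle\ge\frac2\ell\max\{0,\langle\xi_k,\xi_k-\xi_j\rangle\}$ and $\langle\xi_k,z_k\rangle\ge\|\xi_k\|^2/\ell$.*
- *(b) $\|z_j-z_k\|\ge b(\rho^j+\rho^k)$ whenever $(-\rho)^j\ne(-\rho)^k$.*
- *(c) $\|\xi_k\|\le\eta\sqrt\ell\,b\rho^k/18$.*

*Then there is a two-client instance with $w^\star=0$ on which (2.1), started at consensus, satisfies*
$$w^k=(z_k,0),\qquad\tau D_k=\frac m2\|z_k\|^2+\frac{\|\xi_k\|^2}{2\ell}\qquad(k\le n).$$

*Proof.* **Disagreement.** Define scalars
$$r_k=\frac{\eta b}3(-\rho)^k,\qquad y_0=0,\qquad2y_{k+1}=r_k-r_{k+1}+\nu'y_k.$$
For $k\ge1$,
$$y_k=\frac{1+\rho}2\,r_{k-1}\sum_{i=0}^{k-1}\Big(\frac{-\nu'}{2\rho}\Big)^i.$$
The ratio has modulus at most $2/3$, so the sum lies in $[1/3,3]$. Therefore
$$|r_k|/3\le|y_k|\le\tfrac72|r_k|\qquad(k\ge1).\tag{B.5}$$

**The heterogeneous part.** Prescribe $H$ as above at $(z_k,0)$ and $(z_k,\pm y_k)$. If $r_j=r_k$, then (B.2) is immediate. Otherwise let $P=|r_j|+|r_k|$. By (B.4) and (B.5), the left side of (B.2) is at most $7P^2/4$. By (b), its right side is at least $9P^2/(4\eta)-P^2/(4\eta)\ge2P^2$. Thus $H$ exists.

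**The common part.** Call the origin and the points $(z_j,\pm y_j)$, $j\ge1$, *base points*. At a base point $(z,y)$, prescribe $\Psi=y^2/2$ and $\nabla\Psi=(0,y)$. At each *anchor* $(z_k,0)$, prescribe $\Psi=\|\xi_k\|^2/(2\ell)$ and $\nabla\Psi=(\xi_k,0)$. We check (B.1) in each case.

- If $x'$ is a base point, it reduces to $(1-1/\ell)(y-y')^2/2\ge0$, whether $x$ is a base point or an anchor.
- If $x'=(z_k,0)$ and $x=(z_j,0)$ are anchors, it reads $\langle\xi_k,z_k-z_j\rangle\ge\langle\xi_k,\xi_k-\xi_j\rangle/\ell$. This follows from (a).
- If $x'=(z_k,0)$ and $x$ is the origin, it is the second part of (a).
- If $x'=(z_k,0)$ and $x=(z_j,\pm y_j)$ with $j\ge1$, it reads
$$\frac{y_j^2}2\Big(1-\frac1\ell\Big)\ge\frac{\|\xi_k\|^2}\ell-\langle\xi_k,z_k-z_j\rangle.$$
By (a), the right side is at most $(\|\xi_j\|^2-\|\xi_j-\xi_k\|^2)/\ell$. By (c) and (B.5), this is at most $y_j^2/4$, which suffices because $\ell\ge2$.

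Thus $\Psi$ exists, and $\nabla\Psi(0)=0$ gives $w^\star=0$.

**The trajectory.** Substitute $x_\pm^k=(z_k,\pm y_k)$ into (B.3). Its two components are the definition of $\xi_k$ and the recursion for $y_k$. The prescribed anchor values give the formula for $D_k$. □

### B.3 Proof of Proposition 3.1

**Over-relaxation.** Take $z_k=(-1)^k$, $\rho=b=1$, and $n=\infty$. Then $\xi_k=(-1)^k(2-\gamma m)/|\lambda|$ has the sign of $z_k$ and modulus at most $2/|\lambda|$. Condition (a) follows from $|\lambda|\ell\ge\chi^2\ge4$. Condition (b) is immediate, and (c) follows from $\chi\ge36$. Lemma B.1 proves part 1.

**Under-relaxation: the orbit.** Now $0<\lambda<1$ and $\theta>0$. Set $\omega=1-\theta=\gamma m$ and $v=54\omega/\chi\le\omega/3$. There is $A\in[1/\omega,2/\omega]$ with
$$\theta=(1-1/A)\,e^{-(A+1/2)v^2}.\tag{B.6}$$
Indeed, the right side is below $\theta$ at $A=1/\omega$. At $A=2/\omega$, it is at least $1-\omega/2-5v^2/(2\omega)\ge\theta$.

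We have $A>1$ and $Av\le2/3$, so $\rho:=e^{-Av^2}\ge3/4$. The Gaussian kernel is positive definite. Hence there are vectors $z_0,\dots,z_{n+1}$ with
$$\langle z_j,z_k\rangle=\rho^{j+k}e^{-v^2(j-k)^2/2}.$$
Substituting (B.6) gives
$$\langle\xi_k,z_{k+i}\rangle=P_k\,e^{-v^2i^2/2}\varphi(v^2i),$$
where
$$P_k=\frac{\rho^{2k+1}e^{-v^2/2}}{\lambda A},\qquad\varphi(x)=e^{-Ax}(Ae^x-A+1).$$

**Condition (a).** We have $\varphi(0)=1$ and $\varphi'(x)=-A(A-1)e^{-Ax}(e^x-1)$. Consequently,
$$0\le1-\varphi(x)\le\tfrac12A^2x^2e^{A|x|}.$$
Write $\langle\xi_k,z_k-z_{k+i}\rangle=P_kU(i)$ and $t=v|i|$. Since $Av\le1$,
$$1-e^{-t^2/2}\le U(i)\le1-e^{-t^2/2}+\tfrac12t^2e^{t-t^2/2}.$$
The last term is at most $\min\{t^2,2\}$. It follows that
$$\tfrac13\min\{1,t^2\}\le U(i)\le3\min\{1,t^2\},$$
and so $U(i+1)\le36U(i)$ for $i\ne0$. For such $i$, the definition of $\xi$ gives
$$\lambda\langle\xi_k,\xi_k-\xi_{k+i}\rangle=P_k\big(U(i+1)-U(1)-\theta U(i)\big)\le36P_kU(i).$$
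Similarly,
$$\lambda\|\xi_k\|^2=P_k(1-U(1)-\theta)\le\omega P_k.\tag{B.7}$$
Since $\lambda\ell\ge\chi^2\ge72$, both parts of (a) follow.

**Conditions (b) and (c).** For $j\ne k$,
$$\|z_j-z_k\|^2\ge(1-e^{-v^2/2})(\rho^{2j}+\rho^{2k})\ge\frac{v^2}6(\rho^j+\rho^k)^2.$$
Thus (b) holds with $b=v/3$. By (B.7) and $A\ge1/\omega$, we have $\|\xi_k\|\le\omega\rho^k/\lambda$. By the choice of $v$, this is exactly (c).

Both $\|z_k\|$ and $\|\xi_k\|$ are proportional to $\rho^k$, so Lemma B.1 gives $D_k=\rho^{2k}D_0$. Finally, $2Av^2\le4\cdot54^2\,\omega/\chi^2\le12000\,m/\chi^2$, which proves part 2. □

### B.4 Proof of Theorem 2.2

**Upper bound.** Take $\sigma=\gamma(2-\gamma)/2$, $M=1$, and $\beta=a\sigma/(16(\delta+\Lambda))$. Then $\lambda^2=1-2\sigma$ and $(\beta\Lambda)^3/(4a)\le\sigma$, so (2.2) holds. Since $\beta\mu\le1$, the contraction factor in (2.3) is at most
$$1-\frac{a^2\sigma^2}{512\kappa}=1-\frac c\kappa.$$
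The inequality $\|\nabla\Phi(w^0)\|^2\le2LD_0$ gives the prefactor.

**Lower bound.** Fix an admissible $\beta$, so that $\tau\delta<1$.

Suppose first that $\tau\Lambda\le40$. Then $\gamma m\le82/\kappa\le1/2$. The instance $\Psi=H=0$ gives
$$D_k/D_0=(1-\gamma m)^{2k}\ge e^{-328k/\kappa}.$$

Suppose instead that $\tau\Lambda>40$. Then $\tau L>40^3$, so $L-\mu\ge L/2$ and
$$\chi^2\ge(\tau\Lambda)^3/2>162^2.\tag{B.8}$$
For $\gamma>1$, Proposition 3.1 gives $D_k=D_0$. For $\gamma<1$, it gives a decay exponent of at most $12000\,\tau\mu/\chi^2\le15\mu/\Lambda$. Since $\Lambda>\delta$ in this case, the exponent is at most $30/\kappa$. □

## C Proof of the Exact Threshold

Write $s=\gamma-1\in(0,1)$, so that $\beta_\star^3L\delta^2=4a(1-s^2)/s^2$.

**Stability.** If $\beta\le(1-\varepsilon)\beta_\star$, the second condition of (2.2) holds with $M=1$ and $\sigma=(1-s^2)(1-(1-\varepsilon)^3)$. The first holds for large $L$ because $\beta_\star\to0$. Theorem 2.1 proves part 1 of Theorem 2.3.

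**Reduction for instability.** If $\tau\Lambda>40$, then (B.8) and Proposition 3.1 supply a cycle. It remains to treat $\beta\ge(1+\varepsilon)\beta_\star$ with $\tau\Lambda\le40$. Uniformly over this range, as $L\to\infty$,
$$m\to0,\quad\eta\to0,\quad\ell\to\infty,\quad\nu'\to\nu,\quad\liminf\eta^2\ell\ge(1+\varepsilon)^3\,\frac{4a(1-s^2)}{s^2}.\tag{C.1}$$

**A periodic configuration.** Let $n$ be even, with indices taken modulo $n$. In $\mathbb R^n$, set $\Delta_k=e_k-\mathbf 1/n$. These vectors sum to zero, so $z_0=0$ and $z_k=z_{k-1}+\Delta_k$ define a periodic sequence. For $0<i<n$,
$$\|z_{k+i}-z_k\|^2=i(1-i/n)\ge1-1/n.\tag{C.2}$$
Define
$$g_k=\frac1{1-s^n}\sum_{j=1}^n(-s)^j\Delta_{k+j},\qquad\text{so that}\qquad g_k=-s(\Delta_{k+1}+g_{k+1}).$$
Using $\langle\Delta_j,\Delta_k\rangle=\mathbf 1_{\{j=k\}}-1/n$, we find for $0<i<n$ that
$$\langle g_k,z_{k+i}-z_k\rangle=-\frac s{1+s}\Big(\frac{1-(-s)^i}{1-s^n}-\frac in\Big)<0.\tag{C.3}$$
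The sign follows from $1-(-s)^i\ge1-s^i$ and the strict concavity of $i\mapsto1-s^i$.

The quantity $\|g_k\|^2$ is independent of $k$ and tends to $s^2/(1-s^2)$ as $n\to\infty$. We can therefore fix an even $n$ and $t\in(0,1)$, independently of $L$, such that
$$(1+\varepsilon)^3t^2\Big(1-\frac1n\Big)\frac{1-s^2}{s^2}>\Big(\frac1{s^2}-1\Big)^2\|g_k\|^2.\tag{C.4}$$

**Prescribed data.** Set
$$h_k=\frac{g_k}{s^2}-\frac{\gamma m}s z_k,\qquad r=\frac{t\eta}2\sqrt{1-\frac1n},\qquad q=\frac r{1-|\nu'|},\qquad r_k=(-1)^{k+1}r.$$
The $k$th *cluster* consists of three points with the following data.

| Point | $\Psi$ | $\nabla\Psi$ | $H$ | $\nabla H$ |
|---|---|---|---|---|
| $(z_k,0)$ | $0$ | $(h_k,0)$ | $0$ | $(0,r_k)$ |
| $(z_k,\pm q)$ | $rq/2$ | $(g_k,\pm r)$ | $\pm r_kq$ | $(0,r_k)$ |

**Extension of $\Psi$.** Within a cluster, every instance of (B.1) follows from
$$\ell rq\ge\|h_k-g_k\|^2+r^2.$$
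By (C.1) and (C.4), this holds for large $L$. Between different clusters, (B.1) converges to the strict inequality (C.3) or to a positive multiple of it. There are finitely many pairs, so all these inequalities hold for large $L$.

**Extension of $H$.** Within a cluster the data are affine, so (B.2) holds. Between clusters, (B.4) is at most $2rq=O(\eta^2)$. By (C.2), the right side of (B.2) is at least $\frac\eta4(1-t^2)(1-1/n)$. Thus (B.2) also holds for large $L$.

**The trajectory.** Take $x_\pm^k=(z_k,\pm(-1)^kq)$. Since $\lambda=-s$ and $\nu'\le0$, the two components of (B.3) become
$$z_{k+1}+g_{k+1}=\theta z_k-sh_k,\qquad q+r=2r+|\nu'|q.$$
Both hold by construction. Hence $w^k=(z_k,0)$ is nonconstant and periodic, which proves part 2 of Theorem 2.3. □
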